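\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{On the Computational Efficiency of Compositional Nonparametric Prediction:\\ A Dichotomy for Sum-Product Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine for which dictionaries of basis functions decomposable sum-product trees can be learned efficiently from noisy samples with $p$ independent covariates. Call a finite dictionary \emph{Pythagorean} if it spans, together with the constants, nonconstant functions whose squares add up to a constant. For every dictionary that is not Pythagorean, we learn trees of any size and depth, with weights in the unit $\ell_1$ ball, to error $\eps$ from $\mathrm{poly}(1/\eps)\log p$ samples in time $\mathrm{poly}(1/\eps)\,p\log p$. For every Pythagorean dictionary, no polynomial statistical query algorithm exists. The positive result follows from a Goldreich--Levin theorem that needs no queries: all large coefficients of any bounded function in the tensor product space can be found in polynomial time from random noisy samples, with no assumption on sparsity or interaction order.
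\end{abstract}

\section{Introduction}
A predictor built by adding and multiplying univariate basis functions can describe interactions of high order with few parameters. Xu, Honorio and Wang \cite{XHW} represented such predictors as binary trees with $k$ operations, $q$ basis functions and $p$ covariates, and proved that $O(k\log(pq)+\log k!)$ samples suffice for empirical risk minimization. Their excess risk guarantee relies on a search over exponentially many trees. They also proposed a greedy algorithm, without a guarantee on its excess risk. The difficulty is visible in the ensemble of their lower bound: a product of cosines of two or more covariates is uncorrelated with every single leaf.

We ask when the exhaustive search can be avoided. We consider \emph{decomposable} trees, in which the two arguments of each multiplication involve disjoint sets of covariates. This is the usual condition for sum-product networks \cite{PD,MM}, and the three motivating models of \cite{XHW} (tensor product splines, sparse additive models and tensor decompositions) all satisfy it. The answer depends on whether the basis functions obey an identity like $\cos^2+\sin^2=1$. The following examples, with covariates uniform on $[-1,1]$, show where the boundary lies.
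\begin{itemize}
\item Polynomials and continuous splines with fixed knots are tractable.
\item The cosines $\cos(\pi x),\dots,\cos(q\pi x)$ are tractable for every fixed $q$.
\item Adding the single function $\sin(\pi x)$ to the cosines makes the problem intractable for statistical queries. So does adding a nonconstant indicator function to any dictionary.
\end{itemize}

We make three contributions. First, for every non-Pythagorean dictionary, we find all large coefficients of the predictor from random samples, in time nearly linear in $p$ (Theorem~\ref{thm:gl}). This yields a polynomial-time learner for decomposable trees. It also covers directed acyclic graphs, for which \cite{XHW} asked for a method. Second, we prove a superpolynomial statistical query lower bound for every Pythagorean dictionary, so the condition is exact (Theorem~\ref{thm:sq} and Corollary~\ref{cor:dich}). Third, we show that the problem becomes hard if we drop decomposability, let the dictionary grow, or replace regression by classification.

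The closest earlier work is that of Andoni, Panigrahy, Valiant and Zhang \cite{APVZ}. They learn polynomials with $s$ monomials and total degree $d$ from noisy uniform or Gaussian samples, in time polynomial in $p$, $s$, $1/\eps$ and a constant depending on $d$. We take from them the idea of growing an interaction through correlations with the squared response. A tree may expand into exponentially many monomials of unbounded total degree, and our theorem restricts neither quantity. On the other hand, our basis functions are bounded, and our exponent depends on the dictionary. The algorithms of Goldreich and Levin \cite{GL} and Kushilevitz and Mansour \cite{KM} need no sparsity either, but they choose their own evaluation points. For bounded functions of degree $d$ on the Boolean cube, logarithmically many random samples suffice \cite{EI}, with an estimator that examines all coefficients of order at most $d$. Joshi, Misiakiewicz and Srebro \cite{JMS} characterize the statistical query complexity of locating one fixed function of a few covariates, with constants that depend on that function. Our characterization concerns the whole class, uniformly in the tree and in the accuracy.

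Section~2 sets up the model. Section~3 gives the algorithm, and Section~4 gives the lower bounds. The lemmas are proved in full in Appendix~A.

\section{Decomposable Trees and Pythagorean Dictionaries}
This section defines the prediction problem, the class of predictors, and the condition on the dictionary.

\paragraph{The Prediction Problem.}
Fix a probability measure $\mu$ and a dictionary $\phi_1,\dots,\phi_q$ of functions with values in $[-1,1]$, not all constant. Identities between functions hold almost everywhere. We observe independent copies of $(\x,y)$, where
\[
\x=(x_1,\dots,x_p)\sim\mu^{\otimes p},\qquad y=g(\x)+\xi .
\]
The noise $\xi$ is independent of $\x$, with $\E\xi=0$ and $\E\xi^4\le\sigma^4$. Its law may be unknown. In classification we observe $y=\mathrm{sign}(g(\x)+\xi)$ instead. Norms of functions refer to $\mu$ or its powers. We take $\mu$ to be known, and relax this in Appendix~B. Running time counts arithmetic operations, comparisons and evaluations of basis functions. In Section~3, $C$ denotes constants that depend only on $\mu$ and the dictionary.

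\paragraph{The Decomposable Tree.}
As in \cite{XHW}, a tree has $k$ internal nodes labeled ``$+$'' or ``$*$'', and $k+1$ leaves of the form $w\,\phi_i(x_j)$, whose weights form the vector $\w$. It is decomposable if no covariate occurs below both children of a ``$*$'' node.

Let $\mathcal{D}_B$ be the set of functions $\sum_\nu v_\nu u_\nu$ with $\sum_\nu|v_\nu|\le B$, where each $u_\nu$ is a product of dictionary functions applied to distinct covariates. Expanding a decomposable tree puts it in $\mathcal{D}_B$, where $B$ is the value of the tree when each leaf is replaced by $|w|$. Under the constraint $\norm{\w}_1\le1$ of \cite{XHW} we have $B\le1$, because the product of two numbers in $[0,1]$ is at most their sum. By induction, $\mathcal{D}_1$ also contains every directed acyclic graph with leaves $\phi_i(x_j)$, decomposable products, and sums whose incoming weights have $\ell_1$ norm at most one.

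\paragraph{The Pythagorean Dictionary.}
Let $V=\mathrm{span}\{1,\phi_1,\dots,\phi_q\}$. The dictionary is \emph{Pythagorean} if there are $f_1,\dots,f_s\in V$, not all constant, such that
\begin{equation}\label{eq:pyth}
f_1^2+\dots+f_s^2=1 .
\end{equation}
Polynomials in a single function with infinite essential range admit no such identity, since the leading coefficients of squares cannot cancel. This covers the cosines, which are polynomials in $\cos(\pi x)$. For splines the same argument makes each $f_i$ constant between knots, and continuity then makes it constant. An indicator $f$ satisfies $f^2+(1-f)^2=1$.

Let $e_0=1,e_1,\dots,e_r$ be an orthonormal basis of $V$. The functions $e_\alpha(\x)=\prod_je_{\alpha_j}(x_j)$ form an orthonormal basis of $V^{\otimes p}$, and $\mathcal{D}_B\subset V^{\otimes p}$. We write $g_\alpha=\E[ge_\alpha]$, $\supp\alpha=\{j:\alpha_j\ne0\}$ and $|\alpha|=|\supp\alpha|$. Finally, let $W$ be the space of mean-zero functions in $\mathrm{span}\{ff':f,f'\in V\}$.

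The absence of an identity \eqref{eq:pyth} has a useful dual form: a signed reweighting of $\mu$ can amplify the variance of every $f\in V$ at polynomial cost.

\begin{lemma}\label{lem:cert}
If the dictionary is not Pythagorean, there are constants $K\ge1$ and $1\le a\le2^{q-1}$ with the following property. For every $\lambda\ge1$ there is $h\in W$ such that $\norm{h}_2\le K\lambda^a$ and
\[
\E[(1+h)f^2]\ge\lambda\Var f\qquad\text{for all }f\in V .
\]
If $V$ consists of the polynomials of degree at most $q$ in a function with infinite essential range, one can take $a=q$.
\end{lemma}
\begin{proof}[Proof sketch]
Separate from the semidefinite cone repeatedly. This is facial reduction \cite{BW}, and the doubling of the exponent at each step is as in Sturm's error bound \cite{Sturm}.
\end{proof}

\section{Sufficient Condition for Efficient Learning}
Throughout this section the dictionary is not Pythagorean, and $g\in V^{\otimes p}$ satisfies $\norm{g}_4\le1$. We define a score for sets of covariates, show that every part of an important interaction has a high score, and show that few sets do. A search by increasing set size then finds all important interactions.

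\paragraph{Properties of the Squared Predictor.}
For $U\subseteq[p]$, let $b_U$ be the norm of the orthogonal projection of $g^2$ onto the span of the functions $\prod_{j\in U}h_j(x_j)$ with $h_j\in W$. These spaces are mutually orthogonal, so
\begin{equation}\label{eq:pars}
\sum_{U\subseteq[p]}b_U^2\le\E g^4\le1 .
\end{equation}
For nonempty $U$ we can estimate $b_U$, because $\E[y^2\mid\x]=g^2+\E\xi^2$. However, $b_U$ alone cannot guide a search. For $g=\sqrt2\,x_1x_2x_3+(x_1^2-x_2^2)x_4$ and symmetric $\mu$, the function $\E[g^2\mid x_1,x_2]$ is a multiple of $x_1^4+x_2^4$. Thus $b_{\{1,2\}}=0$, although $x_1$ and $x_2$ interact.

Our score therefore uses all subsets of a set. Fix an integer $m\ge1$. An \emph{allocation} on a nonempty set $S$ is a family of nonnegative integers $(m_j)_{j\in S}$ with sum $m$. Put $m(U)=\sum_{j\in U}m_j$ and define
\begin{equation}\label{eq:score}
R(S)=\min_{\text{allocations on }S}\Big(\sum_{\emptyset\ne U\subseteq S}2^{m(U)}b_U^2\Big)^{1/2}.
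\end{equation}

\begin{lemma}\label{lem:complete}
If $\emptyset\ne S\subseteq\supp\alpha$, then $1+R(S)^2\ge g_\alpha^4\,2^{m/a}(1+K^2)^{-|S|}$.
\end{lemma}
\begin{proof}[Proof sketch]
Take the tensor product of the inequalities in Lemma~\ref{lem:cert}, with $\lambda_j=2^{m_j/(2a)}$ in coordinate $j$.
\end{proof}

The next lemma is the reason for the minimum in \eqref{eq:score}. Its bound does not involve $p$, and $m$ and $d$ add in the exponent rather than multiply.

\begin{lemma}\label{lem:count}
At most $15^d2^m$ sets $S$ satisfy $1\le|S|\le d$ and $R(S)\ge2$.
\end{lemma}
\begin{proof}[Proof sketch]
Reveal a uniformly random such set one coordinate at a time, and allocate to each element the information gained when it appears. If there are too many sets, this allocation gives a low score. The argument is a relative of Shearer's inequality \cite{CGFS} and the fractional cover bound of \cite{FK}, with a cover that may vary from set to set.
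\end{proof}

\paragraph{The Search Algorithm.}
Given a threshold $\tau$ and an order $d$, set
\begin{equation}\label{eq:m}
m=\big\lceil a\log_2\big(17(1+K^2)^d\tau^{-4}\big)\big\rceil .
\end{equation}
Fix an orthonormal basis $\psi_1,\dots,\psi_{r'}$ of $W$. For nonempty $U$, the number $b_U$ is the Euclidean norm of the vector of means
\begin{equation}\label{eq:means}
\E\Big[y^2\prod_{j\in U}\psi_{\beta_j}(x_j)\Big],\qquad\beta\in[r']^U .
\end{equation}
The algorithm estimates each mean when it is needed, by a median of means on one common sample. Let $\widehat b_U$ and $\widehat R(S)$ be the resulting plug-in estimates.
\begin{enumerate}
\item Set $\mathcal{L}_0=\{\emptyset\}$.
\item For $i=1,\dots,d$, let $\mathcal{L}_i$ consist of the sets $S\cup\{j\}$ such that $S\in\mathcal{L}_{i-1}$, $j$ exceeds every element of $S$, and $\widehat R(S\cup\{j\})\ge3$.
\item For each $\alpha$ whose support lies in some $\mathcal{L}_i$, compute an estimate $c_\alpha$ of $\E[ye_\alpha]=g_\alpha$. Return the set $\Lambda$ of those $\alpha$ with $|c_\alpha|\ge3\tau/4$, together with their estimates.
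\end{enumerate}

Our first main theorem shows that this procedure finds every large coefficient in polynomial time.

\begin{theorem}\label{thm:gl}
Assume that the dictionary is not Pythagorean. Let $g\in V^{\otimes p}$ with $\norm{g}_4\le1$, let $\tau,\delta\in(0,1/2)$ and let $d\ge1$. Given
\[
n=\big\lceil C^d\tau^{-4a}(1+\sigma)^4\log(p/\delta)\big\rceil
\]
samples, with probability at least $1-\delta$ the algorithm stops within time $C^d\tau^{-4a}pn$, and:
\begin{enumerate}
\item $\Lambda$ contains every $\alpha$ with $|g_\alpha|\ge\tau$ and $|\alpha|\le d$;
\item every $\alpha\in\Lambda$ satisfies $|g_\alpha|\ge\tau/2$ and $|c_\alpha-g_\alpha|\le\tau/4$.
\end{enumerate}
Moreover, $|g_\alpha|\ge\tau$ implies $|\alpha|\le C\log(1/\tau)$. Hence all coefficients of magnitude at least $\tau$, of every order, are found from $\tau^{-C}(1+\sigma)^4\log(p/\delta)$ samples in time $\tau^{-C}(1+\sigma)^4p\log(p/\delta)$.
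\end{theorem}
\begin{proof}
By \eqref{eq:m}, $2^m\le C^d\tau^{-4a}$. Put $\eta=2^{-m/2}(1+r')^{-d/2}$, and note that $\eta\le\tau/4$.

A median of means estimates the mean of a variable of variance at most $v$ to within $\eta$, with failure probability $\delta'$, from $O((1+v\eta^{-2})\log(1/\delta'))$ samples \cite{LM}. Consider all the means \eqref{eq:means} with $1\le|U|\le d$, and all the means $\E[ye_\alpha]$ with $|\alpha|\le d$. There are at most $(Cp)^d$ of them. Since the basis functions are bounded, the variances are at most $C^d(1+\sigma)^4$. By a union bound, with probability at least $1-\delta$ all these estimates have error at most $\eta$, whether or not the algorithm computes them. We work on this event.

We have $|\widehat b_U-b_U|^2\le\eta^2(r')^{|U|}$. For a fixed allocation, the expression in \eqref{eq:score} is a Euclidean norm with weights at most $2^m$. Therefore, for $|S|\le d$,
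\[
|\widehat R(S)-R(S)|\le2^{m/2}\eta\,(1+r')^{d/2}=1 .
\]

Suppose that $|g_\alpha|\ge\tau$ and $|\alpha|\le d$. By Lemma~\ref{lem:complete} and \eqref{eq:m}, every nonempty $S\subseteq\supp\alpha$ has $R(S)\ge4$, and so $\widehat R(S)\ge3$. Thus the initial segments of $\supp\alpha$ enter the lists one after another, and $\alpha\in\Lambda$. The second assertion follows from $\eta\le\tau/4$.

Every nonempty listed set has $R(S)\ge2$. By Lemma~\ref{lem:count}, the algorithm scores at most $p(1+15^d2^m)$ sets. Scoring one set requires at most $(1+r')^d$ means and at most $2^{m+d}$ allocations, and so takes time $C^d(n+2^m)$. Step~3 takes time $C^dn$ per listed set. This gives the stated running time.

Finally, let $\rho=\max_{1\le i\le r}\norm{e_i}_{4/3}$. Equality in $\norm{e_i}_{4/3}\le\norm{e_i}_2=1$ would force $e_i^2=1$, which is an identity of the form \eqref{eq:pyth}. Hence $\rho<1$. H\"older's inequality gives $|g_\alpha|\le\norm{g}_4\norm{e_\alpha}_{4/3}\le\rho^{|\alpha|}$. We may therefore take $d=\lceil\log(1/\tau)/\log(1/\rho)\rceil$.
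\end{proof}

\begin{corollary}\label{cor:learn}
Assume that the dictionary is not Pythagorean. Let $B\ge1$ and $\eps,\delta\in(0,1/2)$. There is an algorithm that, for every $g\in\mathcal{D}_B$, uses $(B/\eps)^C(1+\sigma)^4\log(p/\delta)$ samples and time $(B/\eps)^C(1+\sigma)^4p\log(p/\delta)$, and returns $\widetilde g$ with $\norm{\widetilde g-g}_2\le\eps$ with probability at least $1-\delta$. In particular, this holds with $B=1$ for all decomposable trees with $\norm{\w}_1\le1$, whatever their size.
\end{corollary}
\begin{proof}
After dividing $y$ and $\eps$ by $B$, we may assume $B=1$. Then $\norm{g}_4\le\norm{g}_\infty\le1$.

A nonconstant $\phi_i$ has $\norm{\phi_i}_2<1$, since otherwise $\phi_i^2=1$. For $\gamma\le2$, its coefficient vector in the basis $e_0,\dots,e_r$ has $\ell_\gamma$ norm at most $(r+1)^{1/\gamma-1/2}\norm{\phi_i}_2$. We can thus fix $\gamma\in(1,2)$ for which all these norms are at most one. The same bound is immediate for constant $\phi_i$. The $\ell_\gamma$ norm is multiplicative under tensor products, so the triangle inequality gives $\sum_\alpha|g_\alpha|^\gamma\le1$.

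Apply Theorem~\ref{thm:gl} to find all coefficients of magnitude at least $\tau$, and set $\widetilde g=\sum_{\alpha\in\Lambda}c_\alpha e_\alpha$. Then $|\Lambda|\le(2/\tau)^\gamma$ and
\[
\norm{\widetilde g-g}_2^2\le\sum_{|g_\alpha|<\tau}g_\alpha^2+|\Lambda|\frac{\tau^2}{16}\le2\tau^{2-\gamma}.
\]
It remains to choose $\tau=(\eps^2/2)^{1/(2-\gamma)}$.
\end{proof}

\begin{remark}
The excess squared risk of $\widetilde g$ is at most $\eps^2$. The absence of $k$ from Corollary~\ref{cor:learn} does not contradict the sample lower bound of \cite{XHW}, whose ensemble consists of products of the functions $\sqrt2\cos(i\pi x_j)$ with unit weights. For fixed $q$ and $\sigma$, Theorem~\ref{thm:gl} recovers a member of that ensemble exactly, after rescaling, in time $2^{O(k)}p\log p$.
\end{remark}

\begin{remark}
A bounded amount of repetition is allowed. If each product in the expansion of a tree uses each covariate at most $D$ times, apply Corollary~\ref{cor:learn} to the dictionary of products of at most $D$ basis functions. For polynomials, cosines and continuous splines, this larger dictionary is again not Pythagorean.
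\end{remark}

\section{Necessary Condition for Efficient Learning}
We now turn to lower bounds in the statistical query model \cite{Kearns}. An algorithm adaptively submits functions $Q(\x,y)$ with values in $[-1,1]$. For each one it receives an arbitrary number within a given tolerance of $\E Q(\x,y)$. We use the standard method of hiding a function with matched moments among many orthogonal copies \cite{BFJKMR,DFTWW,DKS}. The main task is to construct such a function from an arbitrary identity \eqref{eq:pyth}, with no symmetry of $\mu$ available.

A bounded function $G$ of $d$ covariates is \emph{$M$-hidden} if $\Var G=1$ and $\E[G^l\mid\x_S]$ is constant for all $1\le l\le M$ and $|S|\le M$. It is \emph{oddly $M$-hidden} if the condition is imposed only for odd $l$. Either property forces $d>M$. Adding a constant to an $M$-hidden function leaves it $M$-hidden.

\begin{lemma}\label{lem:hidden}
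Assume that the dictionary is Pythagorean, and let $M\ge2$. For all large $d$ there is $G\in V^{\otimes d}$ whose first $M$ moments, conditionally on any $M$ covariates, are exactly those of $N(0,1)$. In particular, $G$ is $M$-hidden.
\end{lemma}
\begin{proof}[Proof sketch]
The identity \eqref{eq:pyth} yields a Gaussian random element of $V^{\otimes d}$ with unit variance at every point. The moment conditions hold for it in expectation. They are nearly linear in a large neighborhood of a typical sample, so Brouwer's theorem gives an exact solution.
\end{proof}

\begin{lemma}\label{lem:odd}
For every nonconstant bounded $\phi$ and every $M$, some multilinear polynomial in $\phi(x_1),\dots,\phi(x_d)$ with no constant term is oddly $M$-hidden, provided $d$ is large.
\end{lemma}
\begin{proof}[Proof sketch]
Apply the Borsuk--Ulam theorem.
\end{proof}

Part (a) of our second main theorem is the converse of Corollary~\ref{cor:learn}. The other parts show that three more of its hypotheses are needed.

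\begin{theorem}\label{thm:sq}
Let $\xi\sim N(0,\sigma^2)$ with $\sigma>0$ fixed, and fix an integer $A\ge1$. Consider any of the following problems, where all trees satisfy $\norm{\w}_1\le1$ and the implied constants do not depend on $p$.
\begin{enumerate}
\item[(a)] Regression with decomposable trees, $k=O(1)$, over any fixed Pythagorean dictionary.
\item[(b)] Regression with arbitrary trees, $k=O(\log p)$, over any fixed dictionary.
\item[(c)] Regression with decomposable trees, $k=O(\log p)$, over the dictionary $\{\cos(i\pi x):1\le i\le\lceil\ln p\rceil\}$, with $\mu$ uniform on $[-1,1]$.
\item[(d)] Classification with decomposable trees, $k=O(1)$, over any fixed dictionary.
\end{enumerate}
For every randomized algorithm that makes at most $p^A$ queries of tolerance $p^{-A}$, there are a target $g$ and a valid oracle for which the output satisfies $\norm{\widetilde g-g}_2\le1/p$ with probability $O(1/p)$.
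\end{theorem}
\begin{proof}
Put $M=3A$ and $\theta=2/p$, and let $p$ be large. In each case we find a function $G$ of $d$ covariates, independent of $p$, and a tree $g_0$ of the required kind on these covariates, such that
\begin{equation}\label{eq:approx}
\norm{g_0-\theta G}_\infty=O(\theta^{M+1}).
\end{equation}
The function $G$ is $M$-hidden in cases (a)--(c), and oddly $M$-hidden in case (d).

\emph{Step 1: the trees.}
In every case $G$ will have the form $\sum_\nu v_\nu\prod_{j\in U_\nu}f_{\nu j}(x_j)$ with all $U_\nu$ nonempty. Let $D$ be the total number of factors. Spreading the coefficient $\theta v_\nu$ evenly over its factors gives
\begin{equation}\label{eq:spread}
\theta G=\sum_\nu\prod_{j\in U_\nu}\Delta_{\nu j}f_{\nu j}(x_j),\qquad|\Delta_{\nu j}|=O(\theta^{1/d}).
\end{equation}

In case (a), take $G$ from Lemma~\ref{lem:hidden}, expand it in products of dictionary functions, and discard the constant term. In case (d), take $G$ from Lemma~\ref{lem:odd}. In both cases \eqref{eq:spread} is already a decomposable tree of constant size with $\norm{\w}_1=o(1)$.

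In case (b), pick a nonconstant dictionary function $\phi$. As $\sin$ is injective on $[-1,1]$, the auxiliary dictionary $\{\sin\phi,\cos\phi-1\}$ is Pythagorean. Build $G$ from it as in case (a). Each factor has an expansion $f=\sum_{i\ge1}t_i\phi^i$ with $|t_i|\le1/i!$. Set
\[
N=\Big\lfloor\frac{\ln(1/\theta)}{4Dd}\Big\rfloor,\qquad\beta=\frac1{2DN},\qquad w_i=\Delta t_i\beta^{1-i}.
\]
Replace the factor $\Delta f$ by the Horner tree $H_1$, where
\[
H_N=w_N\phi,\qquad H_i=w_i\phi+(\beta\phi)*H_{i+1}\quad(1\le i<N).
\]
It computes $\Delta\sum_{i\le N}t_i\phi^i$, and its total weight is at most $N\beta+|\Delta|e^{1/\beta}\le1/(2D)+O(\theta^{1/(2d)})$. The whole tree thus has $\norm{\w}_1\le1$ and $O(\log p)$ nodes. Its error is $O(1/N!)=\theta^{\omega(1)}$, which gives \eqref{eq:approx}.

In case (c), let $\phi(x)=\cos(\pi x)$, and build $G$ as in case (a) from the centered versions of $\sin\phi$ and $\cos\phi$. Each factor is now $\sum_{i\ge1}t_i(\phi^i-\E\phi^i)$. Truncate the series at $N=\lceil\ln p\rceil$. The function $\phi^i$ is a convex combination of $1,\cos(\pi x),\dots,\cos(i\pi x)$. Hence the truncated factor is a linear combination of dictionary functions with $\ell_1$ norm at most $e$. This gives a decomposable tree with $O(\log p)$ nodes, $\norm{\w}_1=o(1)$ and error $O(1/N!)$.

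\emph{Step 2: the ensemble.}
A $d$-subset of $[p]$ shares more than $M$ elements with $O(p^{d-M-1})$ others. Greedy selection thus gives a family $\mathcal{J}$ of $\Omega(p^{M+1})$ such subsets with pairwise intersections of size at most $M$. Write $G_J=G(\x_J)$ and $g_J=g_0(\x_J)$.

For distinct $J,J'\in\mathcal{J}$, the variables $G_J$ and $G_{J'}$ are independent given $\x_{J\cap J'}$. Therefore, for each $1\le l\le M$ (odd in case (d)), the functions $G_J^l-\E G^l$, $J\in\mathcal{J}$, are pairwise orthogonal. Taking $l=1$ gives
\begin{equation}\label{eq:sep}
\norm{g_J-g_{J'}}_2=\sqrt2\,\theta+O(\theta^{M+1})>2/p .
\end{equation}

\emph{Step 3: one query.}
Given $Q$, let $F(\x,z)$ be the expectation of $Q(\x,y)$ over the noise when $g(\x)=z$. This is the convolution in $z$ of a function bounded by one with a Gaussian density. Its first $M+1$ derivatives in $z$ are therefore bounded, uniformly in $Q$, $\x$ and $z$. Put $F_l(\x)=\partial_z^lF(\x,0)/l!$. In case (d), $F(\x,z)-F(\x,0)$ is odd in $z$, so $F_l=0$ for even $l\ge2$.

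Define $v(Q)=\sum_{l=0}^M\theta^l\,\E[G^l]\,\E[F_l]$, which does not depend on $J$. By Taylor's theorem and \eqref{eq:approx}, the expectation under the target $g_J$ satisfies
\[
\E_JQ-v(Q)=\sum_{l=1}^M\theta^l\langle G_J^l-\E G^l,F_l\rangle+O(\theta^{M+1}).
\]
Call $J$ \emph{exposed} by $Q$ if the left side exceeds $p^{-A}$ in absolute value. One of the inner products then exceeds $p^{-A}/(2M)$ in absolute value. By Bessel's inequality, $\sum_J\langle G_J^l-\E G^l,F_l\rangle^2=O(1)$ for each $l$. Hence a query exposes $O(p^{2A})$ sets.

\emph{Step 4: adaptivity.}
Let the oracle for $g_J$ answer $v(Q)$ unless $J$ is exposed, and answer exactly otherwise. Fix the randomness of the algorithm, and run it for at most $p^A$ queries with the answers $v(Q)$. This run exposes $O(p^{3A})=O(p^M)$ sets. For every other $J$ it coincides with the actual run. By \eqref{eq:sep}, its output is within $1/p$ of at most one $g_J$. For uniformly random $J\in\mathcal{J}$, the success probability is therefore $O(p^M)/|\mathcal{J}|=O(1/p)$.
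\end{proof}

\begin{corollary}\label{cor:dich}
Fix $\mu$, a dictionary and a Gaussian noise level $\sigma>0$. In regression, decomposable trees with $\norm{\w}_1\le1$ can be learned to error $\eps$ with $\mathrm{poly}(p,k,1/\eps)$ statistical queries of inverse polynomial tolerance if and only if the dictionary is not Pythagorean.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:sq}(a) with $\eps=1/p$. For sufficiency, the algorithm of Corollary~\ref{cor:learn} uses the data only to estimate, to inverse polynomial accuracy, means of variables $Z$ with polynomially bounded $\E Z^2$. Clipping $Z$ to $[-L,L]$ changes its mean by at most $\E Z^2/L$. Each estimate can thus be replaced by one statistical query.
\end{proof}

\section{Concluding Remarks}
Our results leave several questions open. The exponent of $1/\eps$ depends on the dictionary. Theorem~\ref{thm:sq}(c) excludes a statistical query algorithm that is also polynomial in $q$, but we do not know the optimal exponent for a given dictionary. Our estimator is a short sum of products, and need not be a tree of the same size as the target. The upper bound assumes independent covariates and a well-specified model. Finally, the lower bounds are for statistical queries, and it would be valuable to derive them for every Pythagorean dictionary from a standard average-case assumption.

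\begin{thebibliography}{99}\small
\bibitem{APVZ} A.~Andoni, R.~Panigrahy, G.~Valiant and L.~Zhang. Learning sparse polynomial functions. \emph{SODA}, 2014.
\bibitem{BFJKMR} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{BRV} A.~Bondarenko, D.~Radchenko and M.~Viazovska. Optimal asymptotic bounds for spherical designs. \emph{Annals of Mathematics}, 178, 2013.
\bibitem{BW} J.~Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{Journal of Mathematical Analysis and Applications}, 83, 1981.
\bibitem{CGFS} F.~Chung, R.~Graham, P.~Frankl and J.~Shearer. Some intersection theorems for ordered sets and graphs. \emph{Journal of Combinatorial Theory, Series A}, 43, 1986.
\bibitem{DFTWW} D.~Dachman-Soled, V.~Feldman, L.-Y.~Tan, A.~Wan and K.~Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. \emph{SODA}, 2015.
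\bibitem{DKS} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{EI} A.~Eskenazis and P.~Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. \emph{STOC}, 2022.
\bibitem{FK} E.~Friedgut and J.~Kahn. On the number of copies of one hypergraph in another. \emph{Israel Journal of Mathematics}, 105, 1998.
\bibitem{GL} O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JMS} N.~Joshi, T.~Misiakiewicz and N.~Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.
\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 1998.
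\bibitem{KM} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM Journal on Computing}, 22, 1993.
\bibitem{LM} G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Foundations of Computational Mathematics}, 19, 2019.
\bibitem{MM} J.~Martens and V.~Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717, 2014.
\bibitem{NP} D.~Nualart and G.~Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Annals of Probability}, 33, 2005.
\bibitem{PD} H.~Poon and P.~Domingos. Sum-product networks: a new deep architecture. \emph{UAI}, 2011.
\bibitem{Sturm} J.~Sturm. Error bounds for linear matrix inequalities. \emph{SIAM Journal on Optimization}, 10, 2000.
\bibitem{XHW} Y.~Xu, J.~Honorio and X.~Wang. On the statistical efficiency of compositional nonparametric prediction. arXiv:1704.01896, 2017.
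\end{thebibliography}

\appendix
\section{Detailed Proofs}

\subsection{Proof for Lemma \ref{lem:cert}}
\begin{proof}
Let $V'$ be a subspace of $V$ that strictly contains the constants. We first show that for some $h\in W$ the quadratic form $f\mapsto\E[hf^2]$ is positive semidefinite and nonzero on $V'$.

In a basis of $V'$, these forms make up a linear space of symmetric matrices. If the claim fails, that space misses the compact convex set of positive semidefinite matrices of trace one. By separation, it is orthogonal to a positive definite matrix. Writing this matrix as a sum of positive semidefinite rank-one matrices gives functions $f_i$ that span $V'$ and satisfy $\E[h\sum_if_i^2]=0$ for all $h\in W$. Taking $h=\sum_if_i^2-\E\sum_if_i^2$ shows that $\sum_if_i^2$ is constant. After scaling, this is an identity \eqref{eq:pyth}, a contradiction.

The kernel of the form just obtained is a proper subspace of $V'$. It contains the constants because $\E h=0$. Starting from $V$ and iterating, we obtain a chain
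\[
\R=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_s=V,\qquad s\le q,
\]
and functions $h_1,\dots,h_s\in W$. We scale them so that $\E[h_i(u+v)^2]\ge\norm{v}_2^2$ whenever $u\in V_{i-1}$ and $v\in V_i$ is orthogonal to $V_{i-1}$.

Fix $\lambda\ge1$. We construct $H_0,\dots,H_s\in W$ such that
\begin{equation}\label{eq:ind}
\E[H_if^2]\ge\lambda\Var f-\frac is\norm{f}_2^2\qquad(f\in V_i).
\end{equation}
Take $H_0=0$. Given $H_{i-1}$, put $N=\norm{H_{i-1}}_\infty$ and $H_i=H_{i-1}+(\lambda+N+sN^2)h_i$. For $f=u+v$ as above, $\Var f=\Var u+\norm{v}_2^2$, and
\begin{align*}
\E[H_{i-1}f^2]&\ge\lambda\Var u-\frac{i-1}s\norm{u}_2^2-2N\norm{u}_2\norm{v}_2-N\norm{v}_2^2\\
&\ge\lambda\Var u-\frac is\norm{u}_2^2-(N+sN^2)\norm{v}_2^2 .
\end{align*}
Adding the contribution of $h_i$ proves \eqref{eq:ind}. The recursion gives $\norm{H_i}_\infty\le C\lambda^{2^{i-1}}$ for $i\ge1$. The function $h=H_s$ is as required.

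For the last assertion, let $V$ consist of the polynomials of degree at most $q$ in $u=u(x)$. For $t\ge1$, the functional $P\mapsto\E P(tu)-\E P(u)$ on polynomials of degree at most $2q$ vanishes on constants, and has norm at most $Ct^{2q}$ with respect to $\norm{P(u)}_2$. Let $h\in W$ represent it. For $f=\sum_if_iu^i$, equivalence of norms in finite dimension gives
\[
\E[(1+h)f^2]=\E\Big(\sum_if_it^iu^i\Big)^2\ge c\,t^2\sum_{i\ge1}f_i^2\ge c'\,t^2\Var f,
\]
with constants $c,c'\in(0,1]$. Take $t=\sqrt{\lambda/c'}$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:complete}}
\begin{proof}
Fix an allocation on $S$. For $j\in S$, put $\lambda_j=2^{m_j/(2a)}$ and let $h_j$ be given by Lemma~\ref{lem:cert}, so that $\norm{h_j}_2\le K2^{m_j/2}$. In the basis $e_0,\dots,e_r$, the matrix of the form $\E[(1+h_j)f^2]$ dominates $\lambda_j\,\mathrm{diag}(0,1,\dots,1)$. Tensor products preserve domination between positive semidefinite matrices. Using the identity matrix in the coordinates outside $S$, we get
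\[
\E\Big[g^2\prod_{j\in S}(1+h_j(x_j))\Big]\ge\Big(\prod_{j\in S}\lambda_j\Big)\sum_{\supp\alpha'\supseteq S}g_{\alpha'}^2\ge2^{m/(2a)}g_\alpha^2 .
\]
On the other hand, we can expand the product and apply the Cauchy--Schwarz inequality twice. The left side is then at most
\[
\sum_{U\subseteq S}b_UK^{|U|}2^{m(U)/2}\le(1+K^2)^{|S|/2}\Big(\sum_{U\subseteq S}2^{m(U)}b_U^2\Big)^{1/2}.
\]
Square, use $b_\emptyset^2\le1$, and minimize over allocations.
\end{proof}

\subsection{Proof for Lemma \ref{lem:count}}
\begin{proof}
Suppose that the number $N$ of such sets exceeds $15^d2^m$, and let $T$ be a uniformly random one. Define the random variables
\[
\pi_j=\P\big[\,j\in T\ \big|\ T\cap\{1,\dots,j-1\}\,\big],\qquad j\in[p].
\]
By the chain rule, every realization satisfies
\begin{equation}\label{eq:chain}
\ln N=\sum_{j\in T}\ln\frac1{\pi_j}+Y,\qquad\text{where }Y=\sum_{j\notin T}\ln\frac1{1-\pi_j}\ge0 .
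\end{equation}
Since $(1-\pi)\ln\frac1{1-\pi}\le\pi$, we have $\E Y\le\sum_j\E\pi_j=\E|T|\le d$.

Let $X_j=1/\pi_j$ if $j\in T$, and $X_j=0$ otherwise. Given $T\cap\{1,\dots,j-1\}$, the mean of $X_j$ is at most one. Conditioning successively, from the largest index down, gives $\E\prod_{j\in U}X_j\le1$ for every fixed $U$. By \eqref{eq:pars}, the variable
\[
Z=\sum_{\emptyset\ne U\subseteq T}b_U^2\prod_{j\in U}\frac1{\pi_j}=\sum_{U\neq\emptyset}b_U^2\prod_{j\in U}X_j
\]
therefore has mean at most one.

Markov's inequality gives $\P[Y>2d]\le1/2$ and $\P[Z\ge4]\le1/4$. Fix a realization with $Y\le2d$ and $Z<4$. By \eqref{eq:chain} and $2e^2<15$,
\[
\sum_{j\in T}\Big\lfloor\log_2\frac1{\pi_j}\Big\rfloor\ge\log_2N-2d\log_2e-d\ge m .
\]
Hence there is an allocation on $T$ with $2^{m_j}\le1/\pi_j$ for all $j\in T$. It shows that $R(T)^2\le Z<4$, which contradicts $R(T)\ge2$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:hidden}}
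The proof uses the principle, familiar from \cite{NP}, that a Gaussian chaos with small contractions behaves like a linear form. Topological arguments for exact moment matching are known from spherical designs \cite{BRV}.

\begin{proof}
Here $C$ denotes constants that depend on $M$ and the dictionary, but not on $d$.

\emph{Step 1: a polynomial system.}
With $f_1,\dots,f_s$ as in \eqref{eq:pyth}, the vector $\Psi=(1,f_1,\dots,f_s)/\sqrt2$ has unit length. For $z\in H=(\R^{s+1})^{\otimes d}$, put
\[
G_z(\x)=\langle z,\Psi(x_1)\otimes\dots\otimes\Psi(x_d)\rangle\in V^{\otimes d}.
\]
Let $\mathrm{He}_l$ be the monic Hermite polynomials of $N(0,1)$. The Wick power $\wick{z^{\otimes l}}$ is the symmetric tensor with $\langle u^{\otimes l},\wick{z^{\otimes l}}\rangle=\mathrm{He}_l(\langle u,z\rangle)$ for all unit vectors $u$. Write $\Gamma_l=\E\Psi^{\otimes l}$, which is nonzero because the first coordinate of $\Psi$ is constant. Identifying $H^{\otimes l}$ with $((\R^{s+1})^{\otimes l})^{\otimes d}$, we have
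\begin{equation}\label{eq:cond}
\E[\mathrm{He}_l(G_z)\mid\x_S]=\Big\langle\bigotimes_{j\in S}\Psi(x_j)^{\otimes l}\otimes\bigotimes_{j\notin S}\Gamma_l,\ \wick{z^{\otimes l}}\Big\rangle .
\end{equation}

Extend $\overline\Gamma_l=\Gamma_l/\norm{\Gamma_l}$ to an orthonormal basis of the symmetric tensors of order $l$ on $\R^{s+1}$. Let $\mathcal{T}_l$ be the set of $d$-fold tensor products of basis elements in which at most $M$ factors differ from $\overline\Gamma_l$. Its members are orthonormal symmetric tensors of order $l$ on $H$. For $|S|\le M$, their span contains the first argument in \eqref{eq:cond}.

Put $\mathcal{T}=\mathcal{T}_1\cup\dots\cup\mathcal{T}_M$ and $N=|\mathcal{T}|$, so that $d\le N\le Cd^M$. It suffices to find a common zero of the polynomials
\[
F_T(z)=\langle T,\wick{z^{\otimes l}}\rangle,\qquad T\in\mathcal{T}_l,\ 1\le l\le M .
\]
Indeed, \eqref{eq:cond} then vanishes for $1\le l\le M$ and $|S|\le M$, which is the required moment condition.

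\emph{Step 2: small flattenings.}
A flattening of a tensor is the matrix obtained by splitting its indices into two nonempty groups. For $l\ge2$, every flattening of $\Gamma_l$ contains $2^{-(l-2)/2}\,\E\Psi\Psi^\top$ as a submatrix: set all but one index in each group to the constant coordinate. This submatrix has rank at least two, since some $f_i$ is nonconstant. Thus there is $\kappa<1$ that bounds the operator norm of every flattening of $\overline\Gamma_2,\dots,\overline\Gamma_M$. Operator norms multiply under tensor products. Every flattening of every $T\in\mathcal{T}$ therefore has operator norm at most
\[
\zeta=\kappa^{d-M}.
\]

Place members of $\mathcal{T}$ at the vertices of a multigraph without loops, with orders equal to degrees, and contract along all edges. We claim that \emph{if some vertex has two distinct neighbors, the result is at most $\zeta$ in absolute value.}

Let $T$ sit at that vertex and $T'$ at one of its neighbors. Merge all remaining vertices, one at a time, into a single tensor $P$. Each merge is a matrix product, so the Euclidean norm of $P$ is at most one. With indices grouped, the contraction is $\sum_{i,j,h}T_{ij}P_{jh}T'_{ih}$, where the groups $i$ and $j$ are nonempty. Its absolute value is at most $\norm{T}_{\mathrm{op}}\norm{P}\norm{T'}\le\zeta$.

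\emph{Step 3: a point at which the system is nearly linear.}
Let $z$ be a standard Gaussian vector in $H$. For $T\in\mathcal{T}_l$, $1\le i\le l$ and $T_1,\dots,T_i\in\mathcal{T}$, define
\[
X_{T;T_1,\dots,T_i}=\big\langle\nabla^iF_T(z),\ \nabla F_{T_1}(z)\otimes\dots\otimes\nabla F_{T_i}(z)\big\rangle .
\]
Here $\nabla^iF_T$ equals $l!/(l-i)!$ times the contraction of $T$ with $\wick{z^{\otimes(l-i)}}$.

The diagram formula \cite[Theorem 3.12]{Janson} states that the expectation of a product of Wick monomials is the sum, over all perfect matchings of their factors with no pair inside a single monomial, of the product of the covariances of the pairs. It expresses $\E X^2$ as a combination of at most $C$ loopless contractions, with coefficients at most $C$. Each contraction contains two copies of the star that joins $T$ to $T_1,\dots,T_i$.

If $i\ge2$, the center of a star has two distinct neighbors, so Step~2 gives $\E X^2\le C\zeta$. If $i=1$, the matchings that do not connect the two copies add up to $(\E X)^2$. Every other matching creates a vertex with a neighbor in each copy, so $\Var X\le C\zeta$. In addition, orthonormality gives $\E X_{T;T'}=c_T$ if $T=T'$ and $\E X_{T;T'}=0$ otherwise, where $c_T=l\cdot l!$. It also gives $\E F_T^2=l!$.

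By Chebyshev's inequality and a union bound, the inequalities
\begin{equation}\label{eq:good}
|F_T(z)|\le N,\qquad|X_{T;T'}-\E X_{T;T'}|\le\zeta^{1/4},\qquad|X_{T;T_1,\dots,T_i}|\le\zeta^{1/4}\quad(i\ge2)
\end{equation}
all hold, except with probability at most $M!/N+CN^{M+1}\zeta^{1/2}$. This tends to zero as $d\to\infty$. Fix $z$ satisfying \eqref{eq:good}.

\emph{Step 4: the exact solution.}
For $t$ in the cube $[-2N,2N]^{\mathcal{T}}$, put $z(t)=z+\sum_Tt_T\nabla F_T(z)/c_T$. The Taylor expansion of $F_T$ is finite, and \eqref{eq:good} yields
\[
F_T(z(t))=F_T(z)+t_T+E_T(t),\qquad|E_T(t)|\le M(2N^2)^M\zeta^{1/4}\le1,
\]
where the last inequality holds for large $d$. The continuous map $t\mapsto(-F_T(z)-E_T(t))_T$ thus sends the cube into itself. By Brouwer's theorem it has a fixed point $t$. At this point $F_T(z(t))=0$ for every $T$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:odd}}
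\begin{proof}
Consider $G_v=\sum_{\emptyset\ne U\subseteq[d]}v_U\prod_{j\in U}\phi(x_j)$ for $v$ in the unit sphere of $\R^{2^d-1}$. For $|S|=M$ and $l\le M$, the function $\E[G_v^l\mid\x_S]$ is a polynomial of degree at most $M$ in each $\phi(x_j)$, $j\in S$. Its vanishing for all such $S$ and all odd $l\le M$ amounts to at most $Md^M(M+1)^M$ equations, each continuous and odd in $v$. For large $d$ this number is less than $2^d-1$, so the Borsuk--Ulam theorem gives a solution. The products $\prod_{j\in U}\phi(x_j)$, including the empty one, are linearly independent. Hence $G_v$ is not constant, and we rescale it to have unit variance.
\end{proof}

\section{Unknown Marginal Distributions}
\begin{lemma}
Corollary~\ref{cor:learn} remains true if the covariates are independent with unknown laws $\mu_j$ satisfying $1/L\le d\mu_j/d\mu\le L$. The constant $C$ then also depends on $L$.
\end{lemma}
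\begin{proof}
In coordinate $j$, use orthonormal bases and the mean-zero space $W_j$ defined by $\mu_j$. We first check that the three constants used in Section~3 can be chosen uniformly in $j$.

For $K$, take $h$ from Lemma~\ref{lem:cert} at level $L\lambda$, and put $\omega=(1+h)\,d\mu/d\mu_j$. Then $\E_{\mu_j}\omega=1$ and
\[
\E_{\mu_j}[\omega f^2]\ge L\lambda\Var_\mu f\ge\lambda\Var_{\mu_j}f .
\]
The projection of $\omega-1$ onto $W_j$ has norm at most $C\lambda^a$ and serves in place of $h$.

For $\rho$, let $f\in V$ have mean zero and norm one under $\mu_j$. It lies in the compact set $\{f\in V:\E_\mu f^2\le L,\ \Var_\mu f\ge1/L\}$. On this set $\Var_\mu|f|$ is positive, since the dictionary is not Pythagorean. Hence $\Var_{\mu_j}|f|\ge c>0$, and under $\mu_j$ we get $\norm{f}_{4/3}\le\norm{f}_1^{1/2}\le(1-c)^{1/4}$.

For $\gamma$, use $1-\E_{\mu_j}\phi_i^2\ge(1-\E_\mu\phi_i^2)/L$.

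It remains to estimate the bases. Define them by applying Gram--Schmidt under $\mu_j$ to $(e_0,\dots,e_r)$ and to $(1,\psi_1,\dots,\psi_{r'})$. The Gram matrices have eigenvalues in $[1/L,L]$, and the Gram--Schmidt coefficients are Lipschitz functions of the matrix in a neighborhood of this set. By Hoeffding's inequality, a separate sample of size $C\eta_0^{-2}\log(p/\delta)$ gives all basis functions to within $\eta_0$ in supremum norm. With these estimates, each mean used by the algorithm moves by at most $C^d(1+\sigma)^2\eta_0$, and the returned function moves by at most $C^d|\Lambda|\eta_0$. Since $d=O(\log(1/\tau))$, both errors are absorbed by taking $\eta_0=\tau^{C}(1+\sigma)^{-2}$ and halving the other error allowances.
\end{proof}

\end{document}
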